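# Regularity Properties for Sparse Regression Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobriban and Fan proved that the restricted eigenvalue, compatibility and $\ell_q$ sensitivity conditions are NP-hard to check. Their proof uses an exponentially narrow cone and an exponentially small lower bound. It leaves open whether the conditions can be checked approximately, with the parameters that statisticians use.

We show that they cannot. Fix any cone opening and any small $\epsilon>0$. For normalized designs with $p$ columns, it is NP-hard to tell whether all three constants are zero already at sparsity $p^{\epsilon}$, or the compatibility constant is at least $1-\epsilon$ at every sparsity up to $p^{1-\epsilon}$. An orthonormal design has constant $1$, so both gaps are essentially the largest possible. The reduction is deterministic.

Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, we further show that such regular designs cannot be efficiently distinguished from designs with $p^{\epsilon}$ linearly dependent columns. Thus no efficiently checkable condition lies between near-perfect compatibility and identifiability.

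## 1 Introduction

### 1.1 Prologue

A data analyst who wants to rely on a theorem about the Lasso does not need the exact compatibility constant of her design. A rough answer to the following question would do: *"Is this design about as good as an orthonormal one, even for large models, or is it useless even for small ones?"*

Hardness of exact computation says little about this question, since many NP-hard quantities are easy to approximate. In this paper we show that the rough question is NP-hard as well.

### 1.2 Formal introduction

Guarantees for sparse regression commonly assume the restricted eigenvalue (RE) condition [5], the compatibility condition [6], or $\ell_q$ sensitivity [13]. Each involves a sparsity level, or *order*, a cone opening $\alpha$, and a lower bound $\gamma$. Building on [1, 21], Dobriban and Fan [10, Theorem 1] showed that all three are NP-hard to decide. In their reduction, $\alpha$ and $\gamma$ are exponentially small in the number of observations, and there is no gap in the order. By contrast, the usual analyses of the Dantzig selector and the Lasso take $\alpha=1$ and $\alpha=3$.

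Later work established gaps for related quantities. For the restricted isometry property, Weed [23] proved NP-hardness with some constant gap in the order and in the isometry constant. Natarajan and Wu [19] obtained arbitrary constant gaps under the small-set expansion hypothesis, and Wang, Berthet and Plan [22] studied the average case. Bhattiprolu [3] showed that the $\ell_2/\ell_1$ distortion of a subspace is hard to approximate within $2^{\log^{1-\epsilon}p}$, unless NP has randomized quasipolynomial algorithms.

The closest results concern the spark, the least number of linearly dependent columns. After the constant-factor hardness of [4], Hair and Sahai [15] proved that it is NP-hard to approximate within $p^{1-\epsilon}$. A large spark, however, excludes only kernel vectors that are exactly sparse. Regularity at a fixed opening must also exclude kernel vectors with full support and a constant fraction of their $\ell_1$ norm on a few coordinates. A large spark therefore implies none of the three conditions at a fixed opening.

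Our main result (Theorem 1) strengthens the theorem of Dobriban and Fan in all three parameters at once:

1. The opening is any fixed number. It may even be arbitrarily small in the bad case and arbitrarily large in the good case.
2. The compatibility constant is either $0$ or at least $1-\epsilon$.
3. The orders in the two cases are $p^{\epsilon}$ and $p^{1-\epsilon}$.

Our second result (Theorem 2) keeps the good case and replaces the bad case by exact collinearity of $p^{\epsilon}$ columns. It uses a stronger complexity assumption than $\mathsf P\neq\mathsf{NP}$. Both results extend to designs with far more covariates than observations (Proposition 1). Finally, we show that our quantitative bound for RE is nearly the best possible (Proposition 2).

Section 2 fixes the definitions. The results are stated in Section 3 and discussed in Section 4. Section 5 contains the proofs.

## 2 Setup

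### 2.1 Regression problems and estimators

We write the linear model as $Y=\sqrt n\,X\beta+\xi$, where $X$ is $n\times p$ and $\xi$ has independent standard normal entries. We call $X$ *normalized* if its columns have Euclidean length at most one. The $\ell_q$ norm of $v$ is $|v|_q$, and $v_S$ is the restriction of $v$ to the coordinates in $S$.

The Lasso and the Dantzig selector estimate a sparse $\beta$ by favoring a small $\ell_1$ norm. Their noiseless version, *basis pursuit*, minimizes $|b|_1$ subject to $Xb=X\beta$.

### 2.2 Regularity properties

The cone $C(k,\alpha)$ consists of the vectors $v$ with $|v_{S^c}|_1\le\alpha|v_S|_1$ for some set $S$ of size $k$. Taking minima over all such pairs $(v,S)$ with $v\neq0$, define

$$
\mathrm{re}(k,\alpha)=\min\frac{|Xv|_2}{|v_S|_2},\qquad
\phi(k,\alpha)=\min\frac{\sqrt k\,|Xv|_2}{|v_S|_1},\qquad
\kappa_q(k,\alpha)=\min\frac{k^{1/q}|X^TXv|_\infty}{|v|_q}.
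$$

The **restricted eigenvalue**, **compatibility** and **$\ell_q$ sensitivity** conditions with parameters $(k,\alpha,\gamma)$ say that the respective constant is at least $\gamma$. Here $1\le q\le\infty$. For sensitivity we take the covariates as their own instruments. This is a special case of the definition in [10], so hardness carries over to general instruments.

The inequalities $|v_S|_2\le|v_S|_1$, $|Xv|_2^2\le|v|_1|X^TXv|_\infty$ and $|v|_q\le|v|_1\le(1+\alpha)|v_S|_1$ give

$$
\mathrm{re}(k,\alpha)\ge\frac{\phi(k,\alpha)}{\sqrt k},\qquad
\kappa_q(k,\alpha)\ge\frac{\phi(k,\alpha)^2}{(1+\alpha)^2}\,k^{1/q-1}.\tag{1}
$$

A normalized design has $\phi\le1$, as one sees by putting random signs on $S$. Orthonormal designs have $\phi=1$. For $k$-sparse $\beta$, the suitably tuned Lasso has $\ell_1$ error $O_P\big(\phi(k,3)^{-2}k\sqrt{\log p/n}\big)$ [6].

All three constants vanish exactly when $C(k,\alpha)$ contains a nonzero vector of $\ker X$. The absence of such a vector for $\alpha=1$ is the *nullspace property*. It holds if and only if basis pursuit recovers every $k$-sparse vector [12, Chapter 4].

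### 2.3 Notions from computational complexity

Two cases are *NP-hard to distinguish* if a deterministic polynomial-time map sends the yes-instances of an NP-complete problem to the first case and the no-instances to the second. We use the following consequence of the PCP theorem (see [16]). Let $\mathrm{mc}$ denote the largest fraction of the edges of a graph that cross a cut, with parallel edges allowed.

> There are rational constants $0<c_0<c_1\le1$ such that it is NP-hard to distinguish $\mathrm{mc}\ge c_1$ from $\mathrm{mc}\le c_0$.

We also use the standard hypothesis of parameterized complexity, $\mathsf{FPT}\ne\mathsf{W[1]}$ [11]. It is equivalent to the following statement: no algorithm decides whether a graph on $\nu$ vertices has a clique of size $t$ in time $f(t)\nu^{c}$, with $f$ computable and $c$ constant.

## 3 Results

### 3.1 Computational complexity

Our main theorem says that the two ends of the scale of regularity cannot be told apart efficiently.

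**Theorem 1.** *Fix $\alpha>0$ and $0<\epsilon<1/2$. Given a normalized rational $n\times p$ matrix $X$ with $n<p$, it is NP-hard to distinguish the following cases.*

1. *(Degenerate.) There is a nonzero $v\in C(s,\epsilon)$ with $s\le p^{\epsilon}$ and $Xv=0$. Thus $\mathrm{re}$, $\phi$ and all $\kappa_q$ vanish at every order $k\ge p^\epsilon$ and every opening at least $\epsilon$.*
2. *(Regular.) For every order $k\le p^{1-\epsilon}$ and every $1\le q\le\infty$,*
$$
\phi(k,\alpha)\ge1-\epsilon,\qquad
\mathrm{re}(k,\alpha)\ge\frac{1-\epsilon}{\sqrt k},\qquad
\kappa_q(k,\alpha)\ge\Big(\frac{1-\epsilon}{1+\alpha}\Big)^2k^{1/q-1}.
$$

*This remains true when the entries of $X$ have $O(\log p)$ bits, and when the set $S$ on which $v$ would concentrate is supplied with the input.*

The proof, in Section 5.1, starts from the reduction of maximum cut to sparsest cut by Gupta, Talwar and Witmer [14], which builds on Chuzhoy and Khanna [7]. We read it as a comparison of two $\ell_1$ norms and amplify the gap by tensor powers. (Hardness of such comparisons within any constant also follows from the recent work [20], which we do not need.) The main step is to place one norm on few coordinates and spread the other over many, inside a design with nearly perfect compatibility.

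**Corollary 1.** *Fix $\alpha,\gamma,\epsilon>0$ and one of the three conditions. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm can do any of the following for all rational designs:*

1. *approximate the corresponding constant, at a given order, within any finite factor;*
2. *decide the condition with parameters $(k,\alpha,\gamma)$, given $k$;*
3. *approximate within $p^{1-\epsilon}$ the largest order up to which the condition holds;*
4. *approximate within $p^{1-\epsilon}$ the largest $k$ for which basis pursuit recovers every $k$-sparse vector.*

Part 2 gives the conclusion of Dobriban and Fan for every fixed pair $(\alpha,\gamma)$.

### 3.2 Exactly collinear designs

In the degenerate case of Theorem 1, the sparse vector $v_S$ produces the same data as $-v_{S^c}$, whose $\ell_1$ norm is much smaller. Basis pursuit then fails, but another estimator might succeed. The next result concerns designs on which every estimator fails, because two different sparse vectors produce the same data.

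**Theorem 2.** *Fix $\alpha>0$ and $0<\epsilon<1/2$. Unless $\mathsf{FPT}=\mathsf{W[1]}$, no polynomial-time algorithm distinguishes the following cases for a normalized rational $n\times p$ matrix $X$.*

1. *(Collinear.) Some set of at most $p^{\epsilon}$ columns of $X$ is linearly dependent.*
2. *(Regular.) $X$ satisfies case 2 of Theorem 1.*

*Specifically, such an algorithm would detect cliques of size $t$ in time $t^{O(t)}\nu^{O(1)}$.*

The proof is in Section 5.3. It uses signed weights on local assignments, as in [9], the expanders of Kalev and Ta-Shma [18], and the evaluation points $(T-y)^m$ of Hair and Sahai [15]. We apply these to a single linear form in the $t$ unknown vertices. This keeps the number of columns close to the largest order we can control. It also lets us prove an $\ell_1$ inequality for all real vectors, with no restriction on their support.

### 3.3 Wide designs

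The designs above have $n$ and $p$ of similar size. The difficulty persists when $n\ll p$. In that regime $n$ is the natural limit on the order, since any $n+1$ columns are dependent.

**Proposition 1.** *For every fixed integer $b\ge2$, the hardness statements of Theorems 1 and 2 hold for designs with $p\ge n^b$, with $n^{\epsilon}$ and $n^{1-\epsilon}$ in place of $p^{\epsilon}$ and $p^{1-\epsilon}$.*

### 3.4 Sharpness for restricted eigenvalues

In the regular case, the bounds for compatibility and $\ell_1$ sensitivity do not depend on $k$, whereas the bound for RE decays as $k^{-1/2}$. This decay cannot be avoided. The reason is a linear programming test that goes back in essence to Juditsky and Nemirovski [17]. We include a proof of the version we need.

**Proposition 2.** *Given a normalized rational $X$ and orders $s,K$, one can distinguish in polynomial time between the case that $C(s,1)$ contains a nonzero kernel vector and the case that $\mathrm{re}(K,\alpha)>2s/\sqrt K$.*

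Hence, unless $\mathsf P=\mathsf{NP}$, the RE bound in Theorem 1 cannot be raised by more than a factor $O(p^{\epsilon})$.

## 4 Discussion

Dobriban and Fan asked for conditions that can be checked efficiently and still give good statistical guarantees. Our results limit what such conditions can achieve. Suppose a polynomial-time test accepts only designs on which basis pursuit recovers all $p^\epsilon$-sparse vectors. Unless $\mathsf P=\mathsf{NP}$, it must reject some designs with nearly perfect compatibility up to order $p^{1-\epsilon}$. If $\mathsf{FPT}\ne\mathsf{W[1]}$, the same holds for a test that guarantees only identifiability.

The results also separate two conditions that are often treated as interchangeable. A constant RE bound at order $K$ ensures that linear programming can certify recovery at a sparsity of order $\sqrt K$. A constant compatibility bound at all orders up to $K$ ensures no efficient certification at any fixed power of $K$.

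We have not proved Theorem 2 under $\mathsf P\ne\mathsf{NP}$ alone, and we leave this as an open problem. All our statements concern the worst case over designs.

## 5 Proofs

Throughout, $\delta<1$ is a fixed power of $1/2$, small enough that

$$
\frac{1-2\delta(1+\alpha)}{(1+\delta)^2}\ge1-\epsilon .
$$

Both reductions produce a normalized $n\times p$ matrix $X$ and integers $s,K$ with

$$
s\le K^{\epsilon},\qquad K\le \min(n,p),\qquad \max(n,p)\le K^{1+\epsilon}.\tag{2}
$$

In particular, $s\le p^\epsilon$ and $K\ge p^{1-\epsilon}$. For no-instances we will prove

$$
|v_S|_1\le(1+\delta)^2\sqrt{|S|}\,|Xv|_2+2\delta|v|_1
\qquad\text{for all }v\text{ and all }|S|\le K.\tag{3}
$$

On the cone we have $|v|_1\le(1+\alpha)|v_S|_1$. So (3) gives $\phi(k,\alpha)\ge1-\epsilon$ for all $k\le K$, and (1) gives the rest of the regular case.

### 5.1 Proof of Theorem 1

The first lemma turns a system of linear equations into a design. Each unknown is replaced by a group of covariates whose coefficients add up to it.

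**Lemma 1.** *Let $A$ be an integer $M\times N$ matrix whose columns have length at most $\Lambda$, where $\Lambda\ge1$. Let $R\ge\Lambda^2\delta^{-6}$ and $R_1,\dots,R_N\ge R$ be powers of $4$. Put $p=\sum_iR_i$ and $n=p-N+M$, and split the $p$ coordinates into groups of sizes $R_i$. In time polynomial in $n$ and $p$, one can construct a normalized $n\times p$ matrix $X$, with rational entries of $O(\log p)$ bits, such that:*

1. *If $Au=0$, then the vector equal to $u_i/R_i$ on group $i$ lies in $\ker X$.*
2. *Inequality (3) holds, provided that*
$$
|u_U|_1\le\delta|u|_1+\sqrt{|U|}\,|Au|_2
\quad\text{for all }u\text{ and all }U\text{ with }\sum_{i\in U}R_i\le K\delta^{-2}.\tag{4}
$$

*Proof.* For $v\in\mathbb R^p$, let $u\in\mathbb R^N$ be the vector of its group sums. Let $\bar v$ be obtained from $v$ by replacing each entry with the average of its group.

For each $i$, take the Sylvester–Hadamard matrix of order $R_i$, delete its constant row, and divide by the integer $\sqrt{R_i}$. Let $H$ be the block diagonal matrix with these blocks. Then $|Hv|_2=|v-\bar v|_2$, and the columns of $H$ have length at most one. Define

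$$
Xv=\frac1{1+\delta}\begin{pmatrix}Hv\\ \lambda Au\end{pmatrix},
\qquad \lambda=\frac1{\delta^2\sqrt R}.
$$

Since $\lambda\Lambda\le\delta$, the matrix $X$ is normalized. The bound on its entries and the first claim are immediate.

For the second claim, let $|S|=k\le K$. Let $U$ be the set of groups in which $S$ occupies more than a $\delta^2$ fraction of the coordinates. Then $\sum_{i\in U}R_i\le k\delta^{-2}$. Hence (4) applies to $U$, and

$$
\sqrt{|U|}\le\frac{\sqrt k}{\delta\sqrt R}=\delta\lambda\sqrt k .
$$

Also $|\bar v_S|_1\le|u_U|_1+\delta^2|u|_1$ and $|u|_1\le|v|_1$. Therefore

$$
|v_S|_1\le\sqrt k\,|v-\bar v|_2+|\bar v_S|_1
\le\sqrt k\,\big(|Hv|_2+\delta\lambda|Au|_2\big)+2\delta|v|_1 .
$$

Both $|Hv|_2$ and $\lambda|Au|_2$ are at most $(1+\delta)|Xv|_2$, which proves (3). ∎

The second lemma supplies the computational hardness.

**Lemma 2.** *Given integer matrices $B,D$ with the same number of columns and polynomially bounded entries, it is NP-hard to distinguish the following cases:*

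- *(yes) $|Bx|_1\le\epsilon|Dx|_1$ for some $x\neq0$;*
- *(no) $|x|_1+|Dx|_1\le\delta|Bx|_1$ for all $x$.*

*Proof.* Take a graph with vertices $1,\dots,\nu$, edge set $E$ and degrees $d_i\ge1$. The following is a linear form of the gadget in [14, Claim 4.2]. For $x=(x_0,x_1,\dots,x_\nu)$, define integer matrices $B_0,D_0$, with one row for each absolute value, by

$$
|B_0x|_1=\sum_{i=1}^\nu d_i\big(|x_i-x_0|+|x_i+x_0|\big),\qquad
|D_0x|_1=4|E||x_0|+2\sum_{ij\in E}|x_i-x_j|.
$$

Since $|B_0x|_1=2\sum_id_i\max(|x_i|,|x_0|)$, we have $|x|_1\le|B_0x|_1$.

Let $\tilde x_i$ be the point of $[-|x_0|,|x_0|]$ nearest to $x_i$, and put $\zeta=\sum_id_i|x_i-\tilde x_i|$. Then $|B_0x|_1=4|E||x_0|+2\zeta$. A convex function on a cube attains its maximum at a vertex, so $\sum_{ij\in E}|\tilde x_i-\tilde x_j|\le2|E||x_0|\,\mathrm{mc}$. By the triangle inequality,

$$
|D_0x|_1\le4|E||x_0|(1+\mathrm{mc})+2\zeta\le(1+\mathrm{mc})|B_0x|_1 .
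$$

Equality holds at the vector $x^*$ that has $x^*_0=1$ and encodes a maximum cut by signs $x_i^*=\pm1$.

These inequalities pass to tensor powers. Indeed, suppose that $|Fx|_1\le \theta|Gx|_1$ for all $x$. Apply this to each fiber of a tensor along one index, and sum over the fibers. This shows that one factor $F$ of a Kronecker product can be replaced by $G$ at the cost of a factor $\theta$. Replacing the factors one at a time gives, for every $\tau$ and every $x$,

$$
|x|_1\le|B_0^{\otimes\tau}x|_1,\qquad
|D_0^{\otimes\tau}x|_1\le(1+\mathrm{mc})^\tau|B_0^{\otimes\tau}x|_1 .
$$

The second inequality is an equality at $(x^*)^{\otimes\tau}$.

Choose a constant $\tau$ with $\big((1+c_1)/(1+c_0)\big)^\tau\ge2/(\delta\epsilon)$. Choose constant positive integers $a_1\ge2/\delta$ and $a_2$ with $a_2/a_1=\delta/\big(2(1+c_0)^\tau\big)$. Set $B=a_1B_0^{\otimes\tau}$ and $D=a_2D_0^{\otimes\tau}$.

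If $\mathrm{mc}\le c_0$, then both $|x|_1$ and $|Dx|_1$ are at most $\frac\delta2|Bx|_1$. If $\mathrm{mc}\ge c_1$, then $x=(x^*)^{\otimes\tau}$ satisfies $|Dx|_1\ge|Bx|_1/\epsilon$. ∎

**Proof of Theorem 1.** Given $B$ and $D$, consider vectors $u=(x,f,g)$, where $f$ and $g$ have the dimensions of $Dx$ and $Bx$. Let $N$ be the dimension of $u$, and define

$$
Au=N\,(f-Dx,\ g-Bx).
$$

This matrix has $M<N$ rows, and $|f-Dx|_1+|g-Bx|_1\le|Au|_2$.

Let $\Lambda$ be the largest column length of $A$. Let $R$ be the least power of $4$ that is at least $\Lambda^2\delta^{-6}$. Put $K=(4NR\delta^{-2})^{\lceil1/\epsilon\rceil}$, and let $R'$ be the least power of $4$ exceeding $K\delta^{-2}$. Apply Lemma 1 with groups of size $R$ for the coordinates of $x$ and $f$, and groups of size $R'$ for those of $g$. Let $S_0$ be the union of the groups of size $R$, and let $s=|S_0|$.

All sizes are polynomial in the input. Moreover,

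$$
s\le NR\le K^\epsilon,\qquad K\le R'-1\le n<p\le4NK\delta^{-2}\le K^{1+\epsilon},
$$

so (2) holds.

In the yes-case, take $x$ as in Lemma 2. Then $u=(x,Dx,Bx)$ lies in $\ker A$. The corresponding nonzero vector $v\in\ker X$ satisfies

$$
|v_{S_0^c}|_1=|Bx|_1\le\epsilon|Dx|_1\le\epsilon|v_{S_0}|_1 .
$$

Thus $X$ is degenerate, and the set $S_0$ is known to the reduction.

In the no-case, let $U$ be a nonempty set allowed in (4). Since $R'>K\delta^{-2}$, it contains no coordinate of $g$. Hence

$$
|u_U|_1\le|x|_1+|f|_1\le\delta|Bx|_1+|f-Dx|_1\le\delta|g|_1+|Au|_2 .
$$

This gives (4), and therefore (3). ∎

### 5.2 Proof of Corollary 1

Apply Theorem 1 with a parameter $\epsilon'<\min(\alpha,\epsilon/3,1/2)$. At order $\lceil p^{\epsilon'}\rceil$, each constant is zero in one case and positive in the other, once $p$ is large. This proves part 1.

In the regular case, all the constants are at least $1/(4(1+\alpha)^2p)$. Multiply $X$ by $\lceil4\gamma(1+\alpha)^2\rceil p$. The condition then holds at all orders up to $p^{1-\epsilon'}$ in the regular case. In the degenerate case it fails at all orders from $p^{\epsilon'}$ on. This proves parts 2 and 3. For compatibility with $\gamma<1$, and for $\ell_1$ sensitivity with $\gamma<(1+\alpha)^{-2}$, no rescaling is needed if $\epsilon'$ is small enough.

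Part 4 follows by taking $\alpha=1$ and using the nullspace property. ∎

### 5.3 Proof of Theorem 2

We first study maps that are nearly injective on small sets. We then use them to encode the clique problem as a matrix to which Lemma 1 applies.

#### 5.3.1 Lossless maps

A finite family of maps $\pi_y$ on a finite set $\Omega$ is *$(L,\eta)$-lossless* if

$$
\mathbb E_y|\pi_y(\mathcal B)|\ge(1-\eta)|\mathcal B|\qquad\text{whenever }\mathcal B\subset\Omega,\ |\mathcal B|\le L.
$$

Here $y$ is uniform and $L$ is a positive integer. For $u\in\mathbb R^\Omega$, the *excess* of $u$ over a value $a$ is

$$
\rho_y(u,a)=\sum_{\pi_y(\omega)=a}|u_\omega|-\max_{\pi_y(\omega)=a}|u_\omega| ,
$$

with the value zero for an empty fiber. The next lemma is a variant of the sorting argument for expanders in [2]. The sets $W_y$ in it may depend on both $u$ and $y$.

**Lemma 3.** *Let $(\pi_y)$ be $(L,\eta)$-lossless.*

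1. *If $u$ has at most $L$ nonzero entries, then $\mathbb E_y\sum_a\rho_y(u,a)\le\eta|u|_1$.*
2. *For any $u$ and any sets $W_y$ of size at most $K$,*
$$
\mathbb E_y\sum_{a\in W_y}\rho_y(u,a)\le(\eta+K/L)\,|u|_1 .
$$

*Proof.* Let $\mathcal B_\theta=\{\omega:|u_\omega|>\theta\}$. Then

$$
\sum_a\rho_y(u,a)=\int_0^\infty\big(|\mathcal B_\theta|-|\pi_y(\mathcal B_\theta)|\big)\,d\theta .
$$

Taking expectations proves the first claim.

For the second, write $u=u^0+u^1+\cdots$, where $u^0$ holds the $L$ entries of largest magnitude, $u^1$ the next $L$, and so on. For every $a$,

$$
\rho_y(u,a)\le\sum_{j\ge0}\rho_y(u^j,a)+\sum_{j\ge1}|u^j|_\infty .
$$

Since $|u^j|_\infty\le|u^{j-1}|_1/L$, the last sum is at most $|u|_1/L$. Sum over $a\in W_y$ and apply the first claim to each $u^j$. ∎

Let $\mathbb F$ be the field of prime order $r$, and let $\mathcal P_d$ be the set of polynomials in $\mathbb F[T]$ of degree less than $d$. The following is a form of the theorem of Kalev and Ta-Shma [18]. We give their argument for completeness.

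**Lemma 4.** *Let $m,d,h,L$ be positive integers with $m\le d\le r$, $h\le r$ and $2L<h^m$. For any nonempty $\mathcal Y\subset\mathbb F$, the maps $f\mapsto f\bmod(T-y)^m$, $y\in\mathcal Y$, are $(L,\,2dmh/|\mathcal Y|)$-lossless on $\mathcal P_d$.*

*Proof.* Put $\Delta=dmh$, and let $1\le|\mathcal B|\le L$. We will find $f\in\mathcal B$ whose residue differs from those of all other members of $\mathcal B$, for all but $2\Delta$ values of $y$. Removing $f$ and using induction then proves the lemma.

Consider polynomials $Q(T,Z_0,\dots,Z_{m-1})$ of degree less than $\Delta$ in $T$ and less than $h$ in each $Z_i$. They form a space of dimension $\Delta h^m$. For $f\in\mathcal P_d$, the polynomial

$$
Q[f]=Q\big(T,f,f',\dots,f^{(m-1)}\big)
$$

has degree less than $2\Delta$. As $2\Delta L<\Delta h^m$, some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in\mathcal B$. Choose one of least total degree in the $Z_i$.

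This $Q$ must involve some $Z_i$. Let $j$ be the largest such index, and put $Q_i=\partial Q/\partial Z_i$. Since $h\le r$, we have $Q_j\ne0$. By minimality, $Q_j[f]\neq0$ for some $f\in\mathcal B$. This polynomial has fewer than $2\Delta$ roots.

Suppose that $y$ is not a root and that $f+e\in\mathcal B$, where $e\ne0$ vanishes at $y$ to order $\ell\ge m$. As $\ell<r$, the derivative $e^{(i)}$ vanishes to order exactly $\ell-i$ for $i\le j$. Expanding,

$$
0=Q[f+e]-Q[f]=Q_j[f]\,e^{(j)}+\sum_{i<j}Q_i[f]\,e^{(i)}+\big(\text{terms of degree at least two in }e,\dots,e^{(j)}\big).
$$

The first term vanishes at $y$ to order exactly $\ell-j\ge1$. All the others vanish to higher order, which is a contradiction. ∎

The next lemma is the linear case of an argument of Hair and Sahai [15].

**Lemma 5.** *Under the assumptions of Lemma 4, suppose that $d=m+t$ and $\eta=2dmh/r\le1$. Then the maps*

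$$
(c,w,w')\mapsto c+(T-y)^mw+(T-y')^mw',\qquad (y,y')\in\mathbb F^2,
$$

*from $\mathcal P_d\times\mathcal P_t\times\mathcal P_t$ to $\mathcal P_d$ are $(L,2\eta)$-lossless.*

*Proof.* First apply $(c,w,w')\mapsto(c+(T-y)^mw,\,w')$ to a set $\mathcal B$ of size at most $L$. Let $u_c$ count the triples in $\mathcal B$ with first entry $c$. In each residue class modulo $(T-y)^m$, select one $c$ with the largest count.

The triples with a selected first entry have distinct images. Indeed, the image determines $w'$ and the residue of $c$, hence $c$, and hence $w$. The number of remaining triples is the total excess of $u$ under reduction modulo $(T-y)^m$. By Lemmas 3 and 4, its expectation is at most $\eta|\mathcal B|$.

The same argument applies to the image set and the map $(c,w')\mapsto c+(T-y')^mw'$. The final image therefore has expected size at least $(1-\eta)^2|\mathcal B|\geq(1-2\eta)|\mathcal B|$. ∎

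#### 5.3.2 The reduction

Take a simple graph with $\nu$ vertices and at least one edge, and let $t\ge3$. Put

$$
g=1+\lceil8/\epsilon\rceil,\qquad m=gt,\qquad d=m+t,\qquad r_0=(16t^2dm/\delta)^{2g}.
$$

Let $r$ be the least prime that is at least $\max(r_0,\nu^{1/t})$. By Bertrand's postulate, $\nu\le r^t\le t^{O(t)}\nu$. Identify the vertices with distinct elements of $\mathcal P_t$. Set

$$
K=r^{m-t},\qquad L=2t^2K/\delta,\qquad h=\lceil r^{1-1/(2g)}\rceil,\qquad\eta=2dmh/r.
$$

Then $h^m\ge Kr^{t/2}>2L$ and $\eta\le4dm\,r^{-1/(2g)}\le\delta/(4t^2)$. So Lemma 5 applies, and

$$
t^2(2\eta+K/L)\le\delta.\tag{5}
$$

**Columns.** A column of $A$ is indexed by a tuple $(I,z,c,w_i,w_j)$, where:

- $I=\{i<j\}$ is a pair of elements of $\{1,\dots,t\}$;
- $z=(z_l)_{l\notin I}$ lies in $\mathbb F^{t-2}$;
- $c\in\mathcal P_d$;
- $w_i$ and $w_j$ are adjacent vertices.

For $y\in\mathbb F^t$ and $a\in\mathcal P_d$, the *cell* $(I,y,a)$ consists of the columns with pair $I$ that satisfy

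$$
z=y_{I^c},\qquad c+(T-y_i)^mw_i+(T-y_j)^mw_j=a .
$$

Every cell is nonempty. Each column lies in exactly $r^2$ cells, and in at most one cell for any given $y$.

**Rows.** Fix $(y,a)$. For a vector $u$ indexed by the columns, let $\Sigma_I$ be the sum of $u$ over the cell $(I,y,a)$. For $i\in I$ and a vertex $w$, let $\Sigma_I(i,w)$ be the sum over the part of that cell where $w_i=w$. The rows of $A$ belonging to $(y,a)$ are the linear forms

$$
\Sigma_I-\Sigma_J\qquad\text{and}\qquad\Sigma_I(i,w)-\Sigma_J(i,w).\tag{6}
$$

The first kind ranges over all pairs $I\neq J$. The second ranges over all $I\ne J$ with a common element $i$, and all vertices $w$.

There are at most $t^4\nu$ rows for each $(y,a)$, with entries in $\{0,\pm1\}$. So we may take $\Lambda^2=r^2t^4\nu$. Apply Lemma 1 with all groups of size $R$, the least power of $4$ that is at least $\Lambda^2\delta^{-6}$. Put $s=R\binom t2r^{t-2}$.

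**Sizes.** Since $r\ge4t^4\delta^{-6}$, we have $R\le r^{t+3}\le r^{2t}$, and so $s\le r^{3t}$. Counting indices gives $r^d\le N\le r^{(g+4)t}$ and $M\le r^{(g+4)t}$. Thus $n$ and $p$ lie between $r^d$ and $r^{(g+7)t}$. As $K=r^{(g-1)t}$ and $\epsilon(g-1)\ge8$, the bounds (2) hold. The construction takes time $(r^t)^{O(g)}=t^{O(t)}\nu^{O(1)}$.

#### 5.3.3 Graphs with a clique

Let $w_1,\dots,w_t$ form a clique. For each $(I,z)$, put a one in the column that has vertices $w_i,w_j$ and

$$
c=\sum_{l\notin I}(T-z_l)^mw_l .
$$

Put zeros in all other columns.

For a given $y$, the cell $(I,y,a)$ contains a single one if $a=\sum_{l=1}^t(T-y_l)^mw_l$, and only zeros otherwise. This value of $a$ does not depend on $I$, and the vertices agree across pairs. Hence all the forms (6) vanish. We have found a vector in $\ker A$ with $\binom t2r^{t-2}$ nonzero entries. By Lemma 1, $X$ has $s\le p^\epsilon$ linearly dependent columns.

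#### 5.3.4 Graphs without a clique

We verify (4). Fix any real vector $u$.

First fix $(y,a)$. In each cell $(I,y,a)$, choose a column where $|u|$ is largest, and let $\mu_I$ be the entry of $u$ there. Let $\rho_I$ be the $\ell_1$ norm of $u$ on the rest of the cell. Put $\rho(y,a)=\sum_I\rho_I$, and let $e(y,a)$ be the largest absolute value among the forms (6). We abbreviate these to $\rho$ and $e$.

Each chosen column assigns adjacent vertices to the two elements of its pair. If these assignments were consistent, they would define a clique of size $t$. So there are $I\ne J$ and $i\in I\cap J$ such that the column chosen for $I$ assigns a vertex $w$ to $i$, and the column chosen for $J$ assigns a different vertex. Then

$$
|\Sigma_I(i,w)-\mu_I|\le\rho_I,\qquad|\Sigma_J(i,w)|\le\rho_J,
$$

and hence $|\mu_I|\le e+\rho$. For any other pair $I'$, the form $\Sigma_I-\Sigma_{I'}$ gives

$$
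|\mu_{I'}|\le|\mu_I|+\rho_I+\rho_{I'}+e\le2e+2\rho .
$$

Summing over the $\binom t2$ pairs, we bound the $\ell_1$ norm of $u$ on all the cells belonging to $(y,a)$:

$$
\sum_I\big(|\mu_I|+\rho_I\big)\le t^2\big(e(y,a)+\rho(y,a)\big).\tag{7}
$$

Now let $U$ be a set allowed in (4). Since $R\ge\delta^{-2}$, we have $|U|\le K$. Let $W_y$ be the set of $a$ for which some cell $(I,y,a)$ meets $U$. Then $|W_y|\le K$ and $\sum_y|W_y|\le r^2|U|$. Each column lies in $r^2$ cells, so (7) gives

$$
r^2|u_U|_1\le t^2\sum_y\sum_{a\in W_y}\big(e(y,a)+\rho(y,a)\big).
$$

Different pairs $(y,a)$ have disjoint sets of rows. By the Cauchy–Schwarz inequality,

$$
\sum_y\sum_{a\in W_y}e(y,a)\le r\sqrt{|U|}\,|Au|_2 .
$$

For fixed $(I,z)$, the cells are fibers of the maps in Lemma 5, indexed by the $r^2$ values of $y_I$. The number $\rho_I$ is the corresponding excess. Apply part 2 of Lemma 3 to the restriction of $u$ to each $(I,z)$, and add the results:

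$$
\sum_y\sum_{a\in W_y}\rho(y,a)\le r^2(2\eta+K/L)\,|u|_1 .
$$

Combining the last three displays with (5) and $r\ge t^2$ gives

$$
|u_U|_1\le\delta|u|_1+\sqrt{|U|}\,|Au|_2 .
$$

This is (4), so $X$ is regular by Lemma 1. An algorithm distinguishing the two cases of Theorem 2 therefore decides the clique problem in the stated time. ∎

### 5.4 Proof of Proposition 1

We append an independent block built from an expander. Such designs are known to be suitable for the Lasso [8].

Let $X,s,K$ come from either reduction. We may assume that $K$ exceeds any given constant. Choose new parameters

$$
m=\lceil2/\epsilon\rceil,\qquad d=2bm,\qquad L=2K/\delta,\qquad h=\lceil(3L)^{1/m}\rceil .
$$

Let $J$ be the least power of $4$ that is at least $4dmh/\delta$. Take a prime $r\in[J,2J]$ and a subset $\mathcal Y$ of $J$ elements of the field of order $r$. By Lemma 4, the maps $\pi_y(f)=f\bmod(T-y)^m$, $y\in\mathcal Y$, are $(L,\delta/2)$-lossless on $\mathcal P_d$.

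Let $X'$ have columns indexed by $f\in\mathcal P_d$ and rows indexed by $(y,a)\in\mathcal Y\times\mathcal P_m$. Its entry is $J^{-1/2}$ if $\pi_y(f)=a$, and zero otherwise. Its columns have unit length.

The $\ell_1$ norm of a vector on a fiber is at most the absolute value of its sum there, plus twice its excess. So for every $v$, $S$ and $y$,

$$
|v_S|_1\le\sum_{a\in\pi_y(S)}\Big(\sqrt J\,\big|(X'v)_{y,a}\big|+2\rho_y(v,a)\Big).
$$

Let $|S|\le K$ and average over $y$. The Cauchy–Schwarz inequality and Lemma 3 give $|v_S|_1\le\sqrt{|S|}\,|X'v|_2+2\delta|v|_1$. Thus $X'$ satisfies (3).

Consider the block diagonal matrix with blocks $X$ and $X'$. By the Cauchy–Schwarz inequality, it satisfies (3) whenever $X$ does. It also inherits the kernel vectors of $X$, padded with zeros.

The block $X'$ has at most $r^{m+1}=O(K^{1+1/m})$ rows, and it has $r^d\ge K^{2b}$ columns. For large $K$, the combined matrix therefore has $K\le n\le2K^{1+\epsilon}$. It follows that $s\le n^\epsilon$, $K\ge n^{1-\epsilon}$ and $p\ge n^b$. Its size is polynomial in $K$. ∎

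### 5.5 Proof of Proposition 2

The number $\omega=\max\{|v|_\infty:Xv=0,\ |v|_1\le1\}$ can be computed by solving $p$ linear programs. A vector in $C(s,1)$ has $|v|_1\le2s|v|_\infty$. So $\omega\ge1/(2s)$ in the first case.

In the second case we use Maurey's sampling argument. Let $Xv=0$ and $|v|_1=1$. Draw $K$ independent indices, choosing $j$ with probability $|v_j|$. Let $\hat v$ be the average of the corresponding coordinate vectors, each multiplied by $\operatorname{sgn}(v_j)$. Then $\hat v$ is $K$-sparse and has mean $v$. Since $X$ is normalized and $Xv=0$, we have $\mathbb E|X\hat v|_2^2\le1/K$. Therefore

$$
\mathrm{re}(K,\alpha)^2|v|_\infty^2\le\mathrm{re}(K,\alpha)^2\,\mathbb E|\hat v|_2^2\le\mathbb E|X\hat v|_2^2\le1/K,
$$

which gives $\omega<1/(2s)$. ∎
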